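# Stars by Averaging: A Short Proof of the Two-Hop Nearest Neighbor Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity graph can be much sparser than the $k$-nearest neighbor graph if neighbors are allowed to be two hops apart. Carey, Halcrow, Jayaram, Mirrokni, Schudy and Zhong (NeurIPS 2022) showed that their Stars algorithm places $(1-\delta)k$ approximate nearest neighbors within two hops of every point. It uses $\tilde O(\delta^{-1}n^{1+O(\rho)})$ edges, whatever the value of $k$, where $\rho$ is the exponent of the hash family. We give a short proof of this theorem for the same algorithm and under the same hypotheses. The proof gives the nearest neighbors of a point weights of total at most one, discards the heavy neighbors, and bounds one probability in one repetition. It also shows that the number of leaders can be reduced by a factor of order $\log^2 n$.

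## 1 Introduction

Many clustering and learning methods begin by joining each of $n$ data points to its $k$ nearest neighbors. When $k$ is large, these $nk$ edges are too many to write down. The Stars algorithm of Carey et al. [4] avoids them. It sorts the points by locality sensitive hash (LSH) keys, cuts the sorted list into blocks, and joins the points of each block to a few random *leaders*. Their main theorem [4, Theorem 3.4] says that, after enough repetitions, every point $p$ reaches nearly $k$ approximate nearest neighbors in two hops. The middle vertex of each such path is also an approximate nearest neighbor of $p$.

The requirement on the middle vertex is the source of the difficulty. A leader is known to be close to $p$ only if it lies in the hash bucket of $p$, but leaders are drawn from blocks. The bucket may be so small that it receives no leader, or so large that it spans many blocks.

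In this work we handle both situations with one definition. Trim the bucket to at most $k$ points, and let the *weight* of a neighbor be the expected reciprocal of the trimmed size, counted as zero when the neighbor is outside the original bucket. The weights of the $k$ nearest neighbors sum to at most one, so all but $\delta k$ of them are small. A neighbor of small weight is rarely lost for want of a leader, and the usual LSH union bound completes the proof.

Section 2 fixes notation. Section 3 states the theorem, compares the two proofs, and gives an extension to any number of leaders. The proofs are in Appendix A and use no result from [4] or elsewhere in the literature.

### 1.1 Related Work

**Hashing and Sorting.** LSH is due to Indyk and Motwani [9], and the use of key prefixes of varying length to Bawa, Condie and Ganesan [3]. The closest work to ours is [4, Appendix B.3], which is the only earlier proof of the theorem that we know. We keep three of its observations: buckets are intervals of the sorted order, they contain no far points with high probability, and one large bucket can supply all the required neighbors. Gottesbüren et al. [7] analyze sorted LSH keys for a different task, routing a query toward one approximate neighbor.

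**Sampling from Buckets.** Without the trimming, our weight of a point is the probability that it is a uniform sample from the bucket of $p$. The unevenness of such sampling is studied in work on fair near neighbor search [2]. We need only Markov's inequality for these weights.

**Two-Hop Spanners.** Placing stars on LSH buckets goes back to Har-Peled, Indyk and Sidiropoulos [8], whose lower bound was recently simplified by Krauthgamer and Petruschka [10]. Epasto et al. [5] use such stars at a fixed radius, and also cap the number of neighbors taken from a bucket. A family of orderings can alternatively be turned into a spanner by placing the two-hop spanner of a path [1] on each ordering; see Filtser [6]. That produces a different graph, so it does not prove the theorem considered here.

## 2 Preliminaries

Let $P$ be a set of $n\ge2$ points with a similarity measure $\mu:P^2\to\mathbb R$, and let $1\le k\le n$. Logarithms are natural.

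**Nearest Neighbors.** For each $p\in P$, list all of $P$ as $\pi_p(1),\dots,\pi_p(n)$ in order of non-increasing similarity to $p$. Put $N_k(p)=\{\pi_p(1),\dots,\pi_p(k)\}$.

**Hash Families.** A hash family $\mathcal H$ is a distribution over functions from $P$ to an ordered set, each computable in time $\mathrm{Time}(\mathcal H)\ge1$. As in the running time bound of [4], comparing two hash values, drawing a leader and creating a weighted edge each have unit cost.

**Two-Hop Neighborhoods.** For a graph $F$, the set $\mathcal N^2_F(p)$ consists of the vertices at unweighted distance at most two from $p$ in $F$.

## 3 Two-Hop Spanners via Averaging

### 3.1 The Algorithm and Its Guarantee

The definition and the algorithm below are those of [4].

**Definition 3.1 (ANN family).** Let $\rho\in[0,1]$, let $M\ge1$ be an integer, and draw $h_1,\dots,h_M$ independently from $\mathcal H$. For each $p\in P$, let $\mathcal A_p$ be a prefix of $\pi_p(1),\dots,\pi_p(n)$ of size at least $k$. These sets form a *$(k,\rho,M)$-ANN family* with respect to $\mathcal H$ if every $p$ has a length $\ell(p)\le M$ for which the *bucket*

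$$I_p=\{x\in P:\ h_j(x)=h_j(p)\text{ for all }j\le \ell(p)\}$$

satisfies

$$\Pr[x\in I_p]\ge n^{-\rho}\quad\text{for }x\in N_k(p),\qquad\qquad \Pr[x\in I_p]\le n^{-4}\quad\text{for }x\notin\mathcal A_p .$$

> **Algorithm Stars 2** [4]
>
> **Input:** $P$, $\mathcal H$, the parameters $k,\rho,M$, and $\delta\in(0,1)$. Put $W=16k$.
>
> **Repeat** independently $R$ times:
>
> 1. Draw $h_1,\dots,h_M$ independently from $\mathcal H$. Sort $P$ lexicographically by the keys $(h_1(x),\dots,h_M(x))$, breaking ties by a fixed rule.
> 2. Draw a uniform shift $r\in\{W/2,\dots,W\}$. Form blocks by cutting the sorted list after positions $r,\ r+W,\ r+2W,\dots$
> 3. If $k>n^{2\rho}$, draw $s$ independent uniform leaders from each block. Otherwise make every point a leader.
> 4. Join each leader $y$ to every other point $x$ of its block, by an edge of weight $\mu(x,y)$.

Making every point a leader is the same as the all-pairs branch of [4]. The *original parameters* are $R=\lceil c_1n^\rho\log n\rceil$ and $s=\lceil c_2\delta^{-1}n^\rho\log^2n\rceil$, for sufficiently large constants $c_1,c_2$. They satisfy the hypotheses below whenever $c_1\ge8$ and $c_2\ge100$.

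**Theorem 3.2.** *Let $\{\mathcal A_p\}_{p\in P}$ be a $(k,\rho,M)$-ANN family with respect to $\mathcal H$, and let $\delta\in(0,1)$. Let $G$ be the output of Stars 2 with*

$$R\ge 8n^\rho\log n\qquad\text{and}\qquad s\ge48\,\delta^{-1}n^\rho,$$

*and let $\hat G_p$ be its subgraph induced by $\mathcal A_p\cup\{p\}$. With probability at least $1-R/n^2$,*

$$\bigl|\mathcal N^2_{\hat G_p}(p)\bigr|\ge(1-\delta)k\qquad\text{for every }p\in P. \tag{1}$$

*With the original parameters, this probability is $1-O(n^{-1}\log n)$, the graph has $\tilde O(\delta^{-1}n^{1+O(\rho)})$ edges, and the running time is $\tilde O(\delta^{-1}n^{1+O(\rho)}M\cdot\mathrm{Time}(\mathcal H))$.*

The case of the original parameters is Theorem 3.4 of [4].

### 3.2 Comparison with the Original Proof

The proof in [4] classifies the outcomes of all $R$ repetitions, and shows that every sufficiently large bucket in a suitable position receives a leader. Here the neighbors to be given up are fixed before the algorithm runs. It is then enough to study one repetition, which may fail with constant probability even when the neighbor is in the bucket. This removes both the classification and the factor $\log^2 n$ in $s$.

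| Task | Proof in [4] | Proof here |
|---|---|---|
| Small buckets | Good and bad repetitions, good and bad points, a high-probability claim, and a charging argument | The weights sum to at most one |
| Block boundaries | Balanced repetitions, a separate rule for end blocks, and a Chernoff bound | A union bound over fewer than $k$ gaps |
| Large and small $k$ | Two arguments, each divided again by the extent of the bucket | One inequality, (2) below |

The new proof also avoids two repairable slips in the original.

- The original asserts that a point is $W/4$ away from the block boundaries with probability at least $1/2$. An interior point of rank $3W/4$ modulo $W$ has this margin for only $O(1)$ shifts, so a smaller margin is needed.
- The original divides its cases at $k=R/\delta$, whereas the algorithm branches at $k=n^{2\rho}$. Our proof of (1) holds for any threshold in Step 3. With the threshold $R/\delta$ and the original parameters, our edge count becomes the bound $\tilde O(\delta^{-1}n^{1+2\rho})$ that appears inside their proof.

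### 3.3 Fewer Leaders via More Repetitions

The same weights give a guarantee for every number of leaders. This extension is not needed for Theorem 3.2.

**Proposition 3.3.** *Let $\{\mathcal A_p\}$ and $\delta$ be as in Theorem 3.2, let $s\ge1$ be any integer, and let*

$$R=\Bigl\lceil5\Bigl(n^\rho+\frac{16\,n^{2\rho}}{\delta s}\Bigr)\log n\Bigr\rceil .$$

*Run Stars 2 with $s$ sampled leaders per block, whatever the value of $k$. Then (1) holds with probability at least $1-R/n^2$. If $s\le\delta^{-1}n^\rho$, the graph has $O(\delta^{-1}n^{1+2\rho}\log n)$ edges.*

In particular, for fixed $\delta$ and fixed $\rho<1$, one leader per block gives (1) with probability $1-1/\mathrm{poly}(n)$.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 3.2

**Weighting the Neighbors.** Fix $p$ and consider one repetition. The bucket $I=I_p$ is an interval of the sorted list, since it consists of the points with a given key prefix. Let $J$ be the leftmost interval with

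$$p\in J\subseteq I\qquad\text{and}\qquad |J|=\min\{|I|,k\}.$$

Both $I$ and $J$ are determined by $h=(h_1,\dots,h_M)$. Give each $x\in N_k(p)$ the weight

$$w(x)=\mathbb E\left[\frac{\mathbf 1\{x\in I\}}{|J|}\right].$$

Since $|I\cap N_k(p)|\le|J|$, the weights sum to at most $1$. Hence the non-random set

$$L_p=\{x\in N_k(p):\ w(x)\le 1/(\delta k)\}$$

has at least $(1-\delta)k$ elements.

**Analyzing One Repetition.** Let $S$ be the event that $J$ lies in a single block and contains a leader. Condition on $h$. There are fewer than $k$ gaps between consecutive points of $J$. Each is cut by at most one of the $8k+1$ shifts, because the shifts are distinct modulo $W$. So $J$ is cut with probability less than $1/8$.

Given any shift that does not cut $J$, the probability that $J$ has no leader is at most

$$(1-|J|/W)^s\le e^{-s|J|/W}\le \frac{W}{s|J|}.$$

This holds in both branches of Step 3, since the probability is zero when every point is a leader. Therefore

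$$\Pr[S\mid h]\ \ge\ \frac78-\frac{16k}{s|J|}. \tag{2}$$

For $x\in L_p$, multiply (2) by $\mathbf 1\{x\in I\}$ and take expectations. Using $s\ge48\,\delta^{-1}n^\rho$, we get

$$\Pr[x\in I\text{ and }S]\ \ge\ \frac78\,n^{-\rho}-\frac{16k}{s}\,w(x)\ \ge\ \frac78\,n^{-\rho}-\frac{16}{\delta s}\ \ge\ \frac12\,n^{-\rho}. \tag{3}$$

**Combining the Repetitions.** Consider the following requirements on a pair $(p,x)\in P^2$.

- **(a)** If $x\notin\mathcal A_p$, then no repetition has $x\in I$.
- **(b)** If $x\in L_p$, then some repetition has both $x\in I$ and $S$.

Requirement (a) fails with probability at most $Rn^{-4}$. By (3), requirement (b) fails with probability at most $\exp(-Rn^{-\rho}/2)\le n^{-4}$. At most one of them applies to each pair, so all of them hold with probability at least $1-R/n^2$.

Suppose they do, and fix $p$. In any repetition where $S$ occurs, a leader in $J$ is adjacent to every other point of $J$. Since $p\in J$, and $J\subseteq\mathcal A_p$ by (a), we have $J\subseteq\mathcal N^2_{\hat G_p}(p)$. If one of these sets $J$ has $k$ elements, then (1) holds for $p$. Otherwise each of them equals its bucket $I$, so together they cover $L_p$ by (b). This proves (1).

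**Bounding the Size and the Runtime.** A repetition creates at most $ns$ edges if $k>n^{2\rho}$, and at most $nW\le16n^{1+2\rho}$ edges otherwise. It also spends $O(nM(\mathrm{Time}(\mathcal H)+\log n))$ time hashing and sorting. With the original parameters, multiplying by $R$ gives $\tilde O(\delta^{-1}n^{1+3\rho})$ edges and time $\tilde O(\delta^{-1}n^{1+3\rho}M\cdot\mathrm{Time}(\mathcal H))$. Finally, $R/n^2=O(n^{-1}\log n)$ because $\rho\le1$. $\square$

### A.2 Proof of Proposition 3.3

Keep the notation above and put $Z=W/(s|J|)$. Given $h$ and a shift that does not cut $J$, the probability that $J$ contains a leader is at least $1-e^{-1/Z}\ge1/(1+Z)$. Thus

$$\Pr[S\mid h]\ge\frac{7}{8(1+Z)}.$$

For $x\in L_p$ we have

$$\mathbb E[Z\mid x\in I]=\frac{W\,w(x)}{s\Pr[x\in I]}\le\frac{16\,n^\rho}{\delta s}.$$

The function $z\mapsto1/(1+z)$ is convex and decreasing on $[0,\infty)$, so Jensen's inequality gives

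$$\Pr[x\in I\text{ and }S]\ \ge\ \frac78\cdot\frac{n^{-\rho}}{1+16n^\rho/(\delta s)}\ \ge\ \frac{4\log n}{R}.$$

With this bound in place of (3), requirement (b) again fails with probability at most $n^{-4}$, and (1) follows as before. The number of edges is at most $Rns$, which is $O(\delta^{-1}n^{1+2\rho}\log n)$ when $s\le\delta^{-1}n^\rho$. $\square$
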